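\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\EE}{\mathop{\mathbb{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ipm}{\mathrm{IPM}}
\newcommand{\preal}{p_{real}}
\newcommand{\syn}{p_{syn}}
\newcommand{\eseq}{\eps_{\mathrm{seq}}}
\newcommand{\edp}{\eps_{\mathrm{DP}}}
\newcommand{\dist}{\mathrm{dist}}

\title{Synthetic Data Generators -- Sequential but Not Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every accuracy $\eps<1/2$, a class of boolean discriminators can be fooled by a differentially private generator if and only if it can be fooled in a bounded number of rounds of a generator--discriminator game. We show that $1/2$ is exactly where this equivalence ends. There is a class of VC dimension at most $3$ that a sequential generator fools to accuracy $1/2$ in four rounds, and that no private generator fools to accuracy $0.99$, whatever its sample size. In the other direction nothing is lost: the best private accuracy is never better than the best sequential accuracy, even for real-valued discriminators. We determine, up to closure, which pairs of sequential and private accuracies occur. When the discriminator only penalizes missing mass, the two models separate at arbitrarily small accuracy.
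\end{abstract}

\section{Introduction}
A synthetic data generator (SDG) receives a sample from an unknown distribution $\preal$ and should return a distribution $\syn$ that no test in a given class $\D$ tells apart from it. Its error is the integral probability metric \cite{muller}
\[
\ipm_\D(\preal,\syn)=\sup_{d\in\D}\bigl|\preal(d)-\syn(d)\bigr|,\qquad\text{where } p(d)=\EE_{x\sim p}[d(x)].
\]
Bousquet, Livni and Moran \cite{BLM} studied two restrictions on such generators. A DP-SDG has to be differentially private. A sequential SDG never sees the data: it proposes distributions to a discriminator, which answers each failed proposal with a test that exposes it, and it has to succeed within a bounded number of rounds. They proved that private fooling implies sequential fooling and asked about the converse, which Ghazi, Golowich, Kumar and Manurangsi \cite{GGKM} then established, building on \cite{BunLM}. Thus at every fixed accuracy $\eps<1/2$ the two models fool the same boolean classes, namely those of finite Littlestone dimension.

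An example in \cite{BLM} shows that the Littlestone dimension stops being the right parameter at $\eps=1/2$. That example is fooled by one fixed distribution, and hence in both models. So the equivalence between the models could still be more general than the dimension through which it is proved. This leads to the question of this paper: \emph{at which accuracies are sequential and private fooling equivalent?} Accuracies between $1/2$ and $1$ express a weak but meaningful demand, that a test accepting almost all real data should accept a noticeable part of the synthetic data.

We show that one direction holds at all accuracies, and that the other fails at every accuracy in $[1/2,1)$. In our example a sequential generator reaches accuracy $1/2$ in $T$ rounds, while a private generator can do no better than ignore its input, and this leaves its error doubly exponentially close to $1$ as a function of $T$.

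Much of the work since \cite{BLM,GGKM} concerns the sample complexity of Littlestone classes \cite{LWY,MY,ST}. Closer to our subject are two extensions of binary classification in which online learnability does not imply private learnability. These are list learning, studied by Hanneke, Moran, Schefler and Tsubari \cite{HMST}, and partial concept classes, studied by Moran, Shlimovich and Yan \cite{MSY} (see also the account in \cite{YDL}). In both, the admissible outputs are specified separately from the admissible targets. Fooling does not allow this freedom, because every distribution that the generator may output is also a possible target. A point that we add to the domain to help the generator creates a new target for it to fool. Dealing with this circularity is the main step of our construction.

That private learning implies online learning was proved by Alon, Livni, Malliaris and Moran \cite{ALMM} and extended to other settings in \cite{JKT,FHMST,HMST}. Those proofs pass through a combinatorial dimension. We work directly with the fooling game, and this is what lets us preserve the accuracy.

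In summary, we separate sequential from private fooling on the whole range of accuracies left open by \cite{BLM,GGKM}. We also prove that private fooling implies sequential fooling with an arbitrarily small loss in accuracy, and we describe the closure of the set of pairs of accuracies that can occur.

\section{Preliminaries}
Throughout, the domain $\X$ is countable, and $\Delta(\X)$ is the set of distributions on it. We write $\delta_x$ for the point mass at $x$ and $[N]$ for $\{1,\dots,N\}$. Classes are boolean unless stated otherwise. We identify a boolean function with the set of points that it \emph{accepts}.

\subsection{Differential Privacy}
Two samples of size $m$ are neighbours if they differ in at most one entry. A randomized algorithm $M$ is $(\alpha,\beta)$-differentially private \cite{DR} if
\[
\Pr[M(S)\in E]\le e^{\alpha}\Pr[M(S')\in E]+\beta
\]
for all neighbours $S,S'$ and all events $E$. As in \cite{BLM}, an algorithm defined on all sample sizes is called \emph{private} if on samples of size $m$ it is $(\alpha(m),\beta(m))$-differentially private, with $\alpha$ bounded and $\beta$ negligible. Our lower bounds only use $m\beta(m)\to0$.

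\section{Problem Setup}
We use the two models of \cite{BLM}, keeping the accuracy fixed.

\subsection{DP--Synthetic Data Generators}
\begin{definition}[DP--Foolability]
A class $\D$ is $\eps$-DP--foolable if there is a private algorithm $M$, with outputs in $\Delta(\X)$, that has the following property. For every $\delta>0$ there is $m(\delta)$ such that for all $m\ge m(\delta)$ and all $\preal$,
\[
\Pr_{S\sim\preal^m}\bigl[\ipm_\D(\preal,M(S))\le\eps\bigr]\ge1-\delta .
\]
We let $\edp(\D)$ be the infimum of all such $\eps>0$.
\end{definition}

Our lower bounds apply under a weaker requirement, in the spirit of private sampling \cite{RSSS}. For an algorithm $M$ on $m$ examples, let $\bar M(p)=\EE[M(S)]$, where the expectation is over $S\sim p^m$ and the coins of $M$. This is the law of a single synthetic example. The \emph{bias} of $M$ is $\sup_p\ipm_\D(p,\bar M(p))$. Accuracy $\eps$ with probability $1-\delta$ gives bias at most $\eps+\delta$, so we have the following.

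\begin{observation}\label{obs:bias}
For every $\eta>0$ there are $m,\alpha,\beta$ and an $(\alpha,\beta)$-differentially private algorithm on $m$ examples whose bias is at most $\edp(\D)+\eta-2m\beta$.
\end{observation}

\subsection{Sequential--Synthetic Data Generators}
The discriminator holds a target $\preal\in\Delta(\X)$. In each round the generator submits some $q\in\Delta(\X)$, and it wins if $\ipm_\D(\preal,q)\le\eps$. Otherwise the discriminator replies with any $d$ in $\D^{\pm}=\D\cup\{1-d':d'\in\D\}$ such that $\preal(d)-q(d)>\eps$. Generators are deterministic, and the winning round counts as a round.

\begin{definition}[Sequential--Foolability]
A class $\D$ is $\eps$-sequentially foolable in $T$ rounds if some generator wins within $T$ rounds against every target and every discriminator. We let $\eseq(\D)$ be the infimum of all $\eps>0$ for which this holds with some finite $T$.
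\end{definition}

\subsection{One-Sided Discriminators}
Sometimes a generator is only asked to \emph{cover} the target, that is, not to give too little mass to any test. The corresponding error is
\[
\ipm^+_\D(p,q)=\sup_{d\in\D}\bigl(p(d)-q(d)\bigr).
\]
Using $\ipm^+_\D$ above, with replies taken from $\D$, defines $\edp^+(\D)$, $\eseq^+(\D)$ and the one-sided bias. Observation~\ref{obs:bias} holds for them as well. The two-sided notions for $\D$ are the one-sided notions for $\D^\pm$. All these definitions also make sense for $[0,1]$-valued classes.

\section{Results}
Our starting point is the following known equivalence.

\begin{fact}[{\cite[Theorem 1 and Corollary 2]{BLM}, \cite{GGKM}}]\label{fact:known}
If a boolean class $\D$ is $\eps$-sequentially foolable for some $\eps<1/2$, then it has finite Littlestone dimension. If it has finite Littlestone dimension, then $\eseq(\D)=\edp(\D)=0$.
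\end{fact}

Our main result shows that at accuracy $1/2$, sequential foolability no longer guarantees any fixed private accuracy below $1$.

\begin{theorem}[Sequential but not private]\label{thm:main}
Let $T\ge2$ and $L=2^{T-1}-1$. There is a class $\D$ of VC dimension at most $3$ with the following properties.
\begin{enumerate}
\item $\D$ is $\frac12$-sequentially foolable in $T$ rounds.
\item For all $m,\alpha,\beta$, every $(\alpha,\beta)$-differentially private algorithm on $m$ examples has bias at least $1-2^{-L}-2m\beta$.
\item One fixed distribution is within $\ipm_\D$-distance $1-2^{-L}$ of every target.
\end{enumerate}
In particular, $\edp(\D)=1-2^{-L}$.
\end{theorem}

For $T=4$ the best private accuracy is $127/128$. Since $T$ is arbitrary, for every $\eps\in[1/2,1)$ there is a class that is $\eps$-sequentially foolable and not $\eps$-DP--foolable. The obstacle is privacy alone: by the VC theorem \cite{VC}, the empirical distribution fools $\D$ to any accuracy.

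\paragraph{The role of $\beta$.}
The term $2m\beta$ is tight up to a constant factor. For $\beta\le1/m$, consider the algorithm that outputs a random training example with probability $m\beta$, and otherwise outputs the distribution of item~3. It is $(0,\beta)$-differentially private and has bias at most $(1-m\beta)(1-2^{-L})$.

\paragraph{DP-SDGs imply Sequential-SDGs at every accuracy.}
The other direction, Corollary~3 of \cite{BLM}, does extend.

\begin{theorem}[Private implies sequential]\label{thm:converse}
Let $\D\subseteq[0,1]^\X$. If some $(\alpha,\beta)$-differentially private algorithm on $m$ examples has bias at most $\eps\ge0$, then $\eseq(\D)\le\eps+2m\beta$. Consequently $\eseq(\D)\le\edp(\D)$. Both statements also hold for the one-sided notions.
\end{theorem}

\paragraph{Which accuracies occur.}
Below $1/2$, any accuracy can be boosted to $0$ in both models. The next theorem shows that from $1/2$ on there is no general boosting in either model. For one-sided discriminators there is none at any positive accuracy.

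\begin{theorem}[Prescribing both accuracies]\label{thm:pairs}
For all rationals $0<a\le b<1$ there is a class $\D$ of finite VC dimension with $\eseq^+(\D)=a$ and $\edp^+(\D)=b$. If $a\ge1/2$, then also $\eseq(\D)=a$ and $\edp(\D)=b$.
\end{theorem}

Together with Fact~\ref{fact:known} and Theorem~\ref{thm:converse}, this gives the following.

\begin{corollary}[The possible pairs]\label{cor:pairs}
As $\D$ ranges over boolean classes, the closure of the set of pairs $(\eseq(\D),\edp(\D))$ is
\[
\{(0,0)\}\ \cup\ \bigl\{(a,b):\tfrac12\le a\le b\le1\bigr\}.
\]
The closure of the set of pairs $(\eseq^+(\D),\edp^+(\D))$ is $\{(a,b):0\le a\le b\le1\}$. The same holds for classes of finite VC dimension.
\end{corollary}

\section{Discussion}
One motivation in \cite{BLM} was to understand whether hiding the data behind a discriminator protects against memorization. For Littlestone classes, the existence of a fast sequential generator does certify that the task can be done privately. Theorem~\ref{thm:main} shows that this is not a general consequence of hiding the data. With $T=4$, the generator receives at most three tests and nothing else. Yet any way of running it on $m$ examples that achieves bias $0.99$ has $\beta=\Omega(1/m)$ for every $\alpha$. This is the same order as for publishing a random training example.

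Corollary~\ref{cor:pairs} describes closures, and we do not know whether two of their boundary edges are attained.

\begin{question}
For boolean classes, does $\eseq(\D)<1$ imply $\edp(\D)<1$? Does $\eseq^+(\D)=0$ imply $\edp^+(\D)=0$?
\end{question}

By Theorem~\ref{thm:main}, a positive answer to the first question could only guarantee a value of $1-\edp(\D)$ that is doubly exponentially small in the number of rounds.

\section{Technical overview: fooling the helpers}\label{sec:overview}
Consider first a regular graph of large degree and very large girth. A point is a ball of radius $N$, and a test is a vertex, which accepts the balls that contain it. To fool a target concentrated on nearby balls, a generator has to name a vertex near them. A private generator cannot do so. Suppose the centres lie along a random path. The path could continue beyond the sample in many directions, so a nearby output almost surely branches off the path \emph{inside} the sample. It thereby locates the sample along the path, which privacy forbids when $N$ is large. This argument still applies if the output may be $100N$ or $4^LN$ away from the data, as long as the girth is larger still.

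A sequential generator is handed a nearby vertex $z$ in the first round. If the domain contained a \emph{helper}, the ball of radius $4N$ around $z$, it could use it to cover the target. But helpers are targets too, so they need larger helpers of their own. The process only ends with a helper that covers the whole graph, and a private generator can use that one without looking at the data.

We therefore charge a price for each enlargement. A test also carries a string of $L$ bits. A point of level $j$ has radius $4^jN$ and carries a string of $j$ bits, and a test can accept it only if that string is a prefix of the test's own. At level $L$ the radius is infinite. Two points of level $j+1$ together cover a point of level $j$. The sequential generator goes up one level and pays a factor of $2$ once. The private generator has to go all the way to level $L$ and pays $2^L$. Finally, each failed proposal tells the sequential generator whether its level was too high or too low, so binary search finds the right one.

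\section{Proofs}
\subsection{Preliminaries}
We use two lemmas, one for each model. Fix a class $\D$ and an accuracy $\eps$ in the one-sided game. For $V\subseteq\Delta(\X)$ write $V[d,a]=\{p\in V:p(d)>a\}$. Call $V$ \emph{$0$-hard} if it is nonempty. Call it \emph{$(k+1)$-hard} if for every $q\in\Delta(\X)$ there is $d\in\D$ such that $V[d,q(d)+\eps]$ is $k$-hard.

\begin{lemma}\label{lem:hard}
$V$ is $k$-hard if and only if no generator wins within $k$ rounds against all targets in $V$ and all discriminators. In particular, hard sets are nonempty, and supersets of $k$-hard sets are $k$-hard.
\end{lemma}
\begin{proof}
The case $k=0$ is immediate. The targets in $V$ for which $d$ is a legal reply to $q$ are exactly those in $V[d,q(d)+\eps]$. So a generator that opens with $q$ wins on $V$ within $k+1$ rounds if and only if, for every $d$, its continuation wins on this set within $k$ rounds. The lemma follows by induction.
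\end{proof}

The second lemma says that a private algorithm cannot treat the indices below its sample differently from those above it.

\begin{lemma}\label{lem:threshold}
Fix $m\ge1$, $\alpha,\beta\ge0$ and $\eta>0$, and let $N$ be sufficiently large. Let $A$ be an $(\alpha,\beta)$-differentially private algorithm that maps $s\in[N]^m$ to a random function $f_s:[N]\to[-1,1]$. Suppose that
\begin{enumerate}
\item[(i)] $\EE f_s(t)\ge u$ whenever $t>\max_is_i$, and
\item[(ii)] $\EE_{s\sim\mu^m}\EE f_s(t)\le l$ whenever $t<N$ and $\mu$ is a distribution on $\{t+1,\dots,N\}$.
\end{enumerate}
Then $u-l\le2m\beta+\eta$.
\end{lemma}

This is a form of the known impossibility of privately learning thresholds \cite{BNSV,ALMM}, which Dharangutte and Sanyal \cite{DS} extended to $\beta=O(1/m)$. We need it for an arbitrary gap $u-l$ and arbitrary $\alpha$, so we include a proof in Appendix~\ref{app}.

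\subsection{Proof of Theorem~\ref{thm:converse}}
It suffices to treat the one-sided case, since we can apply it to $\D^\pm$. Let $M$ be the given algorithm, and let $\eps'>0$ be an accuracy at which $\D$ is not sequentially foolable in any finite number of rounds. We show that $\eps'\le\eps+2m\beta$. This proves the first statement, and the second then follows from Observation~\ref{obs:bias}.

Fix $\eta>0$ and take $N$ as in Lemma~\ref{lem:threshold}. By Lemma~\ref{lem:hard}, $V_0=\Delta(\X)$ is $N$-hard at accuracy $\eps'$.

\paragraph{A random history.}
We construct random pairs $(d_t,a_t)\in\D\times[0,1]$, for $t\in[N]$, such that $V_t=V_{t-1}[d_t,a_t]$ is $(N-t)$-hard. Once $V_t$ is determined, we fix some $p_t\in V_t$.

Suppose the history up to time $t-1$ is given. Call $(d,a)\in\D\times[0,1]$ \emph{admissible} if $V_{t-1}[d,a]$ is $(N-t)$-hard. Since $V_{t-1}$ is $(N-t+1)$-hard,
\begin{equation}\label{eq:reply}
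\text{for every $q\in\Delta(\X)$ there is an admissible $(d,a)$ with } a-q(d)=\eps'.
\end{equation}
Here $a<1$ because hard sets are nonempty. For $t=1$ choose any admissible pair. For $t>1$ and $s\in[t-1]^m$, let $q_s$ be the expected output of $M$ on independent examples $x_i\sim p_{s_i}$. We claim that some finitely supported distribution on admissible pairs satisfies
\begin{equation}\label{eq:minimax}
\EE_{(d,a)}\bigl[a-q_s(d)\bigr]>\eps'-\eta\qquad\text{for all } s\in[t-1]^m .
\end{equation}
If not, the convex hull of the finite-dimensional vectors $(a-q_s(d))_s$ misses the open orthant $\{y:y_s>\eps'-\eta\text{ for all }s\}$. A separating hyperplane then gives a probability vector $w$ such that $a-\sum_sw_sq_s(d)\le\eps'-\eta$ for every admissible pair. This contradicts \eqref{eq:reply} for $q=\sum_sw_sq_s$. We draw $(d_t,a_t)$ from a distribution that satisfies \eqref{eq:minimax}.

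\paragraph{The reduction.}
On input $s\in[N]^m$, algorithm $A$ draws a history, draws $x_i\sim p_{s_i}$ independently, computes $q=M(x_1,\dots,x_m)$, and outputs
\[
f_s(t)=a_t-q(d_t).
\]
The history does not depend on $s$, and $s_i$ affects only $x_i$. Hence $A$ is $(\alpha,\beta)$-differentially private.

Let $t>\max_is_i$. Given the history up to time $t-1$, the output $q$ has mean $q_s$ and is independent of $(d_t,a_t)$. By \eqref{eq:minimax}, condition (i) holds with $u=\eps'-\eta$.

Now let $s\sim\mu^m$, where $\mu$ is supported above $t$. Given the whole history, the examples are independent draws from $p=\sum_j\mu(j)p_j$. Each of these $p_j$ lies in $V_t$, so $p(d_t)>a_t$. The conditional expectation of $f_s(t)$ is therefore at most $p(d_t)-\bar M(p)(d_t)\le\eps$, and condition (ii) holds with $l=\eps$.

Lemma~\ref{lem:threshold} gives $\eps'\le\eps+2m\beta+2\eta$, and $\eta$ was arbitrary.\qed

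\subsection{The construction}
The classes in Theorems~\ref{thm:main} and~\ref{thm:pairs} come from one construction. Its parameters are rationals $\lambda_i=k_i/n_i\in(0,1]$, for $i\in[L]$, of which $\lambda_1$ is the smallest. Put
\[
\lambda=\lambda_1,\qquad\Lambda=\prod_{i=1}^L\lambda_i .
\]
The \emph{binary case}, described in Section~\ref{sec:overview}, has $k_i=1$ and $n_i=2$ for all $i$.

\paragraph{Types.}
Let $\Theta=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_L}$. An \emph{$i$-arc} is a cyclic interval of $k_i$ elements in $\mathbb Z_{n_i}$. A uniformly random $i$-arc contains a given element with probability $\lambda_i$. A \emph{type of level} $j\in\{0,\dots,L\}$ is a sequence $\tau=(I_1,\dots,I_j)$ in which $I_i$ is an $i$-arc. A string $\theta\in\Theta$ \emph{matches} $\tau$ if $\theta_i\in I_i$ for all $i\le j$. The only type of level $0$ is denoted $\varnothing$, and every string matches it.

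\paragraph{Graphs.}
For every $N\ge2$ put $R_N=4^{L-1}N$, and let $G_N$ be a finite $(N+1)$-regular graph of girth greater than $8R_N$. Finite regular graphs of any prescribed degree at least $3$ and arbitrarily large girth exist \cite{ES}. By the choice of girth,
\begin{equation}\label{eq:tree}
\text{every ball of radius at most $3R_N$ in $G_N$ induces a tree.}
\end{equation}
Let $G$ be the disjoint union of the graphs $G_N$. For $v\in G_N$ and $j<L$, let $B_j(v)$ be the ball of radius $4^jN$ around $v$. Let $B_L(v)$ be the whole of $G$.

\paragraph{The class.}
The domain $\X$ consists of a point $\bot$ and all pairs $(\tau,v)$, where $\tau$ is a type and $v\in G$. The level of $(\tau,v)$ is the level of $\tau$, and $v$ is its \emph{centre}. The class is $\D=\{d_{\theta,z}:\theta\in\Theta,\ z\in G\}$. No test accepts $\bot$, and for a point of level $j$,
\[
d_{\theta,z}(\tau,v)=1\iff\theta\text{ matches }\tau\ \text{ and }\ z\in B_j(v).
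\]

\begin{proposition}\label{prop:vc}
The VC dimension of $\D$ is at most $|\Theta|+2$. In the binary case it is at most $3$.
\end{proposition}
\begin{proof}
We first note that among any three balls in a tree, one contains the intersection of the other two. Let the balls have centres $c_i$ and radii $r_i$, and let $o$ be the median of the centres. Number them so that $r_i-\dist(c_i,o)$ is largest for $i=3$. Let $z$ lie in the first two balls. For some $i\in\{1,2\}$ the path from $z$ to $c_i$ passes through $o$. Then $\dist(z,o)\le r_i-\dist(c_i,o)\le r_3-\dist(c_3,o)$, so $z$ lies in the third ball.

Now suppose that $x_1,\dots,x_k$ are shattered. The pairs $(\theta,z)$ whose tests accept $x_i$ form a product $A_i\times C_i$, and these products have a common element. For each $i$, some test accepts all the points except $x_i$. Hence
\[
\bigcap_{j\ne i}A_j\not\subseteq A_i\qquad\text{or}\qquad\bigcap_{j\ne i}C_j\not\subseteq C_i .
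\]
The indices of the first kind have distinct witnesses in $\Theta$, so there are at most $|\Theta|$ of them. In the binary case the sets $A_i$ form a chain, so there is at most one. For the indices of the second kind, the sets $C_i$ are balls of radius at most $R_N$ with a common vertex in some $G_N$. By \eqref{eq:tree} they are balls in one tree, so there are at most two such indices.
\end{proof}

\subsection{Sequential fooling: upper bounds}
For a type $\tau$ of level $j$ and a vertex $z$, define a distribution $q_{\tau,z}$ as follows.
\begin{itemize}
\item If $j<L$, then with probability $\lambda/\lambda_{j+1}$ output $((\tau,I),z)$, where $I$ is a uniformly random $(j+1)$-arc.
\item If $j=L$, then with probability $\lambda$ output $(\tau,z)$.
\item With the remaining probability output $\bot$.
\end{itemize}

\begin{lemma}\label{lem:helper}
We have $q_{\tau,z}(d)\in\{0,\lambda\}$ for all $d\in\D$. If a point of type $\tau$ is accepted by both $d_{\theta,z}$ and $d$, then $q_{\tau,z}(d)=\lambda$.
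\end{lemma}
\begin{proof}
Let $d=d_{\theta',z'}$. By definition, $q_{\tau,z}(d)$ equals $\lambda$ if $\theta'$ matches $\tau$ and $z'\in B_{\min\{j+1,L\}}(z)$, and it equals $0$ otherwise. Suppose both tests accept $(\tau,v)$. Then $\theta'$ matches $\tau$. If $j=L$, the condition on $z'$ is trivial. If $j<L$ and $v\in G_N$, it holds because $\dist(z,z')\le2\cdot4^jN$.
\end{proof}

\begin{proposition}\label{prop:binary}
In the binary case with $L=2^{T-1}-1$, the class $\D$ is $\frac12$-sequentially foolable in $T$ rounds.
\end{proposition}

\begin{figure}[h]
\fbox{\parbox{0.97\textwidth}{
\begin{enumerate}
\item Submit $\delta_\bot$. If it does not win, let $d_{\theta,z}$ be the reply.
\item For $j\in[L]$, let $q_j$ be uniform on the two points of level $j$ with centre $z$ whose types begin with $\{\theta_1\},\dots,\{\theta_{j-1}\}$. Set $J=[L]$.
\item Submit $q_j$, where $j$ is the median of $J$. If it does not win, let $d_{\theta',z'}$ be the reply.
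\begin{itemize}
\item If $\theta'$ and $\theta$ differ in one of the first $j-1$ coordinates, keep only the elements of $J$ below $j$.
\item Otherwise keep only the elements of $J$ above $j$.
\end{itemize}
Repeat this step.
\end{enumerate}}}
\caption{The generator for the binary case.}\label{fig:gen}
\end{figure}

\begin{proof}
We analyse the generator in Figure~\ref{fig:gen}. Call $d\in\D$ \emph{heavy} if $\preal(d)>1/2$. Every submitted $q$ has $q(d)\in\{0,1/2\}$ for all $d\in\D$. So the legal replies to $q$ are exactly the heavy tests with $q(d)=0$. Moreover, $q_j(d_{\theta',z'})=1/2$ if and only if
\begin{equation}\label{eq:covered}
\theta'\text{ agrees with }\theta\text{ in the first $j-1$ coordinates,}\quad\text{and}\quad z'\in B_j(z).
\end{equation}

We claim that there is $j^*\in[L]$ for which every heavy test satisfies \eqref{eq:covered}. Let $r$ be the length of the longest common prefix of the strings of all heavy tests, among which is $d_{\theta,z}$. If $r\ge L-1$, take $j^*=L$. Otherwise, coordinate $r+1$ splits the heavy tests into two nonempty groups. Two heavy tests always accept a common point. If they come from different groups, this point has level at most $r$, so their vertices lie in the same $G_N$ at distance at most $2\cdot4^rN$. By the triangle inequality, the vertices of any two heavy tests are at distance at most $4^{r+1}N$. Thus $j^*=r+1$ works.

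Suppose that $q_j$ is refuted. If the reply violates the first condition in \eqref{eq:covered}, then $j^*<j$. Otherwise it violates the second, and $j^*>j$. Hence $j^*$ always stays in $J$. Since $q_{j^*}$ wins and $L=2^{T-1}-1$, step~3 is executed at most $T-1$ times.
\end{proof}

\begin{proposition}\label{prop:sequb}
For all parameters, $\eseq^+(\D)\le1-\lambda$. If $\lambda\le1/2$, then also $\eseq(\D)\le1-\lambda$.
\end{proposition}
\begin{proof}
Consider the one-sided game at accuracy $\eps=1-\lambda+2\eta$, where $\eta>0$. The generator works in phases. At the start of a phase, let $W$ be the set of replies received so far. Let $Q$ be the convex hull of $\delta_\bot$ and the distributions $q_{\tau,z}$, where $\tau$ is any type and $z$ is the vertex of a test in $W$. During the phase, the generator submits all members of a subset of $Q$ that is an $\eta$-net of $Q$ in total variation. The size of this net can be bounded in terms of $\eta$, $|W|$ and the number of types.

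Let $U$ be the set of points accepted by some test in $W$. For $x\in U$ of type $\tau$, choose $d_{\theta,z}\in W$ that accepts $x$, and put $q_x=q_{\tau,z}$. For $x\notin U$ put $q_x=\delta_\bot$. Then $q^*=\EE_{x\sim\preal}[q_x]$ lies in $Q$. By Lemma~\ref{lem:helper}, $q^*(d)\ge\lambda\,\preal(d\cap U)$ for every $d\in\D$.

Some submitted $q$ is within $\eta$ of $q^*$. If the generator does not win in this phase, the reply $d$ to this $q$ satisfies
\[
1-\lambda+2\eta<\preal(d)-q(d)\le\preal(d\setminus U)+(1-\lambda)\,\preal(d\cap U)+\eta .
\]
Hence $\preal(d\setminus U)>\eta$, and $\preal(U)$ grows by more than $\eta$. So there are fewer than $1/\eta$ unsuccessful phases, and the number of rounds is bounded independently of the target.

Finally, every submitted $q$ has $q(d)\le\lambda$ for all $d\in\D$. If $\lambda\le1/2$, then $q(d)-\preal(d)$ never exceeds $\eps$, so the same generator wins the two-sided game.
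\end{proof}

\subsection{Sequential fooling: lower bound}
\begin{proposition}\label{prop:seqlb}
Both $\eseq^+(\D)$ and $\eseq(\D)$ are at least $1-\lambda$.
\end{proposition}
\begin{proof}
A set that is $k$-hard for $\D$ is also $k$-hard for $\D^\pm$, so it suffices to treat the one-sided game. Fix $0<\eps<1-\lambda$ and $N\ge\max\{2,1/\lambda\}$. For $v\in G_N$ put
\[
V(v,h)=\{\delta_{(\varnothing,c)}:\dist(v,c)\le h\}.
\]
We prove by induction on $k$ that $V(v,2^k-1)$ is $k$-hard whenever $2^k\le N$. As $N$ is arbitrarily large, the proposition then follows from Lemma~\ref{lem:hard}. The case $k=0$ is clear.

For the step from $k$ to $k+1$, put $h=2^k-1$ and fix $q\in\Delta(\X)$. Take a random non-backtracking walk $v=v_0,v_1,\dots,v_{N+1}$ and an independent uniform $\theta\in\Theta$. Let $d=d_{\theta,v_{N+1}}$.

We claim that $d$ accepts each fixed point with probability at most $\lambda$. For a point of positive level, this follows by considering $\theta_1$. Now suppose that $d$ accepts $(\varnothing,c)$. A shortest path from $v_{N+1}$ to $c$ has length at most $N$. By \eqref{eq:tree} we have $\dist(v,v_{N+1})=N+1$, so this path avoids $v$ and stays in the ball of radius $2N+1$ around $v$. That ball is a tree, and $c$ must lie in its branch through $v_1$. This happens for at most one of the $N+1$ choices of $v_1$, which proves the claim.

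Hence for some outcome $q(d)\le\lambda<1-\eps$. Every $c$ within distance $h$ of $v_{h+1}$ satisfies $\dist(c,v)\le2h+1$ and $\dist(c,v_{N+1})\le N$. Therefore
\[
V(v_{h+1},h)\subseteq V(v,2h+1)\bigl[d,\,q(d)+\eps\bigr].
\]
The set on the left is $k$-hard by induction, so $V(v,2h+1)$ is $(k+1)$-hard.
\end{proof}

\subsection{Private fooling}
\begin{proposition}\label{prop:dp}
There is a distribution $q_0$ with $q_0(d)=\Lambda$ for every $d\in\D$. Every $(\alpha,\beta)$-differentially private algorithm on $m$ examples has one-sided bias at least $1-\Lambda-2m\beta$.
\end{proposition}
\begin{proof}
For $q_0$, take a uniformly random type of level $L$ and a fixed centre.

For the lower bound, let $M$ be such an algorithm, with one-sided bias $\eps$. Fix $\eta>0$, take $N\ge\max\{2,1/\eta\}$ large enough for Lemma~\ref{lem:threshold}, and put $R=R_N$.

\paragraph{The reduction.}
On input $s\in[N]^m$, algorithm $A$ draws $v_0,\dots,v_N$ uniformly from all non-backtracking walks of length $N$ in $G_N$. It runs $M$ on the examples $x_i=(\varnothing,v_{s_i})$ and obtains a distribution $q$. It outputs $f_s=-g$, where
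\[
g(t)=q\bigl(\{(\tau,c):\ \dist(c,v_t)\le R\ \text{ and }\ \dist(c,v_t)<\dist(c,v_{t-1})\}\bigr).
\]
For each fixed walk, neighbouring inputs give neighbouring samples. Hence $A$ is $(\alpha,\beta)$-differentially private.

Since $G_N$ is finite and regular, the walk is unpredictable in both directions. For $t\ge2$, given $v_0,\dots,v_{t-1}$, the vertex $v_t$ is uniform among $N$ neighbours of $v_{t-1}$. For $1\le t<N$, given $v_t,\dots,v_N$, the vertex $v_{t-1}$ is uniform among $N$ neighbours of $v_t$.

\paragraph{Above the sample.}
Let $t>\max_is_i$ and condition on $v_0,\dots,v_{t-1}$. Then $q$ is independent of $v_t$. Fix a centre $c$, and root the ball of radius $R+1$ around it at $c$. By \eqref{eq:tree}, a point with centre $c$ is counted in $g(t)$ only if $v_{t-1}$ lies in this tree and $v_t$ is its parent. At most one choice of $v_t$ has this property, so $\EE g(t)\le1/N\le\eta$.

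\paragraph{Below the sample.}
Let $s\sim\mu^m$, where $\mu$ is supported above $t$, and condition on $v_t,\dots,v_N$. The examples are then independent draws from a distribution $p$ on points of level $0$ whose centres are within distance $N$ of $v_t$. For every $\theta$ we have $p(d_{\theta,v_t})=1$, and so
\[
\EE\,q(d_{\theta,v_t})\ge1-\eps .
\]
Average this over a uniform $\theta$. A point of level $L$ is accepted with probability $\Lambda$. A point of lower level can be accepted only if its centre is within distance $R$ of $v_t$. Hence the points with such centres have expected $q$-mass at least $1-\eps-\Lambda$.

For each such centre $c$, by \eqref{eq:tree}, all neighbours of $v_t$ except at most one are farther from $c$ than $v_t$ is. Under our conditioning $q$ is independent of $v_{t-1}$. Therefore $\EE g(t)\ge1-\eps-\Lambda-\eta$.

\medskip
Thus Lemma~\ref{lem:threshold} applies with $u=-\eta$ and $l=-(1-\eps-\Lambda-\eta)$. It gives $1-\eps-\Lambda\le2m\beta+3\eta$, and $\eta$ was arbitrary.
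\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:pairs}}
The algorithm that always outputs $q_0$ is private. Its one-sided error is at most $1-\Lambda$, and if $\Lambda\le1/2$ then so is its two-sided error. The bias of an algorithm is at least its one-sided bias. So Proposition~\ref{prop:dp} and Observation~\ref{obs:bias} give
\begin{equation}\label{eq:dpvalue}
\edp^+(\D)=1-\Lambda,\qquad\text{and}\qquad\edp(\D)=1-\Lambda\ \text{ if }\Lambda\le\tfrac12 .
\end{equation}

For Theorem~\ref{thm:main}, take the binary case with $L=2^{T-1}-1$, so that $\Lambda=2^{-L}$. The theorem follows from Propositions~\ref{prop:vc}, \ref{prop:binary} and~\ref{prop:dp} and from \eqref{eq:dpvalue}.

For Theorem~\ref{thm:pairs}, let $r\ge1$ be the largest integer with $(1-a)^r\ge1-b$. Take $L=r+1$ and
\[
\lambda_1=\dots=\lambda_r=1-a,\qquad\lambda_L=\frac{1-b}{(1-a)^r}\in(1-a,1].
\]
Then $\lambda=1-a$ and $\Lambda=1-b$. The theorem follows from Propositions~\ref{prop:vc}, \ref{prop:sequb} and~\ref{prop:seqlb} and from \eqref{eq:dpvalue}.\qed

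\begin{thebibliography}{99}
\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
\bibitem{BLM} O.~Bousquet, R.~Livni, and S.~Moran. Synthetic data generators -- sequential and private. In \emph{NeurIPS}, 2020.
\bibitem{BunLM} M.~Bun, R.~Livni, and S.~Moran. An equivalence between private classification and online prediction. In \emph{FOCS}, 2020.
\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.
\bibitem{DS} P.~Dharangutte and A.~Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.
\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.
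\bibitem{FHMST} S.~Fioravanti, S.~Hanneke, S.~Moran, H.~Schefler, and I.~Tsubari. Ramsey theorems for trees and a general ``private learning implies online learning'' theorem. In \emph{FOCS}, 2024.
\bibitem{GGKM} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In \emph{STOC}, 2021.
\bibitem{HMST} S.~Hanneke, S.~Moran, H.~Schefler, and I.~Tsubari. Private list learnability vs.\ online list learnability. In \emph{COLT}, 2025.
\bibitem{JKT} Y.~H. Jung, B.~Kim, and A.~Tewari. On the equivalence between online and private learnability beyond binary classification. In \emph{NeurIPS}, 2020.
\bibitem{LWY} B.~Li, W.~Wang, and P.~Ye. Private online learning against an adaptive adversary: realizable and agnostic settings. arXiv:2510.00574, 2025.
\bibitem{MSY} Moran, Shlimovich, and Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.
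\bibitem{MY} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem{muller} A.~M\"uller. Integral probability metrics and their generating classes of functions. \emph{Advances in Applied Probability}, 29(2), 1997.
\bibitem{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem{Ramsey} F.~P. Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, 30, 1930.
\bibitem{RSSS} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, and M.~Swanberg. Differentially private sampling from distributions. In \emph{NeurIPS}, 2021.
\bibitem{ST} U.~Stemmer and E.~Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.
\bibitem{VC} V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2), 1971.
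\bibitem{YDL} H.~Yu, B.~Deng, and X.~Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:threshold}}\label{app}
The first step is the Ramsey argument of \cite{ALMM}. The second is the standard martingale bound for linear classes in Hilbert space, as in \cite{RST}.

Randomly permuting the input preserves privacy and both hypotheses. So we may assume that $A$ ignores the order of its input. Put $\kappa=\eta/(4m+4)$, choose an integer $h$ with $e^\alpha/\sqrt h\le\kappa$, and put $K=2^h$.

\paragraph{A homogeneous set.}
Colour each set $Y=\{y_0<\dots<y_m\}\subseteq[N]$ by the vector
\[
\Bigl(\bigl\lfloor\EE f_{Y\setminus\{y_i\}}(y_i)/\kappa\bigr\rfloor\Bigr)_{i=0}^m .
\]
The number of colours does not depend on $N$. By Ramsey's theorem \cite{Ramsey}, for $N$ large enough there is $H\subseteq[N]$ with $|H|\ge m+2K+m^2/\kappa$ all of whose $(m+1)$-subsets have the same colour. Hence there are $c_0,\dots,c_m\in[-1,1]$ with the following property. If $s\subseteq H$ has $m$ elements, $t\in H\setminus s$, and exactly $i$ elements of $s$ are smaller than $t$, then
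\begin{equation}\label{eq:hom}
|\EE f_s(t)-c_i|\le\kappa .
\end{equation}

Hypothesis (i) gives $c_m\ge u-\kappa$. Apply (ii) with $t=\min H$ and $\mu$ uniform on the rest of $H$. The sample has a repetition with probability at most $\kappa$, so $c_0\le l+3\kappa$. It remains to show that
\begin{equation}\label{eq:step}
c_i-c_{i-1}\le2\beta+4\kappa\qquad\text{for every } i\in[m].
\end{equation}
Indeed, summing \eqref{eq:step} gives $u-l\le2m\beta+(4m+4)\kappa=2m\beta+\eta$.

\paragraph{Moving one index.}
Choose elements of $H$ in increasing order: first $i-1$ fixed elements, then $y_1<t_1<y_2<\dots<t_{K-1}<y_K$, and then $m-i$ more fixed elements. Let $P_j$ be the law of the output of $A$ on the fixed elements together with $y_j$. These $K$ inputs are pairwise neighbours. By privacy, the positive part of the signed measure $P_j-e^\alpha P_1$ has mass at most $\beta$. So $P_j$ is the sum of a measure of mass at most $\beta$ and a measure with a density $g_j\in[0,e^\alpha]$ with respect to $P_1$.

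Define $F_k(f)=f(t_k)$. In $L_2(P_1)$ we have $\|F_k\|\le1$, $\|g_j\|\le e^\alpha$ and $|\langle g_j,F_k\rangle-\EE_{P_j}F_k|\le\beta$. Let $\sigma(j,k)$ be $1$ if $j\le k$ and $-1$ otherwise. By \eqref{eq:hom},
\begin{equation}\label{eq:margin}
\sigma(j,k)\Bigl(\langle g_j,F_k\rangle-\frac{c_i+c_{i-1}}2\Bigr)\ \ge\ \gamma:=\frac{c_i-c_{i-1}}2-\kappa-\beta .
\end{equation}

Draw $J$ uniformly from $[K]$ and locate it by binary search, with comparisons ``$J\le k_r$'' for $r=1,\dots,h$. The outcomes $\sigma_r=\sigma(J,k_r)$ are independent uniform signs, and $k_r$ is determined by the earlier signs. Hence $\EE\|\sum_r\sigma_rF_{k_r}\|^2\le h$. Sum \eqref{eq:margin} over the $h$ comparisons and take expectations. The terms with $(c_i+c_{i-1})/2$ have mean zero, so
\[
h\gamma\le\EE\Bigl\langle g_J,\sum_{r=1}^h\sigma_rF_{k_r}\Bigr\rangle\le e^\alpha\sqrt h .
\]
Thus $\gamma\le\kappa$, which is \eqref{eq:step}.\qed

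\end{document}
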